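# Superlinear and Round-Optimal Model Updates for Decentralized Multi-Agent Collaborative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized collaborative learning, agents infer a weighted collaboration graph and refine their models by exchanging parameters along it. Tang et al. proved that the model update of DeLAMA reaches squared error $\epsilon$ in $O(\log(1/\epsilon))$ rounds. Acceleration improves the constant in this bound, but the rate stays linear. In this paper, we show that the budget on the total edge weight, which DeLAMA already imposes, permits superlinear convergence uniformly in the number of agents. For fixed hyperparameters and model dimension, the optimal number of rounds is
$$\Big(\frac12+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
It is attained without changing any message of DeLAMA: each agent solves one constrained least-squares problem on its own iterates. The lower bound holds for every algorithm. We also determine the round complexity jointly in the budget, spectral radius, dimension and accuracy, up to absolute constants, both for span methods and for unrestricted methods. In fixed dimension, the worst-case dependence on the budget falls from the square root given by acceleration to a cube root.

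## 1 Introduction

Agents with related tasks can learn better models together than alone. Without a central server, they pay for this benefit in rounds of peer-to-peer communication. In lifelong learning the cost recurs whenever new data arrive, so it matters how few rounds a model update can take.

Tang et al. [1] study this question for DeLAMA, a framework that learns a collaboration graph of prescribed total weight and then updates the models by Jacobi iteration. Their communication guarantee [1, Theorem 3] is linear convergence. Let $\Lambda\ge1$ bound the largest eigenvalue of the rescaled graph Laplacian, and put $\ell=\log(1/\epsilon)$. Their contraction factor then corresponds to $O(\Lambda\ell)$ rounds. Accelerated methods need $O(\sqrt\Lambda\,\ell)$ rounds [2], [3], which is optimal for first-order methods when the dimension and the total weight are unrestricted [3].

These bounds do not use the weight budget. The budget fixes the trace $K$ of the rescaled Laplacian, so only a few eigenvalues can be large. Conjugate gradients (CG) are known to profit from such spectra [4]–[6], but two obstacles arise in a network. First, CG needs network-wide inner products, whose cost grows with the diameter. Second, the guarantee for extrapolation from one agent's history is exact recovery [7]–[9], after a number of rounds that grows with the number of agents.

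To overcome both obstacles, we let each agent fit its own polynomial filter to its own iterates, under a constraint on the norm of the filter. The agents need not agree on a filter, and none of them needs to identify an eigenvalue. We prove that the result still satisfies the CG-type bound for outlying eigenvalues.

For models of dimension $d$, our analysis shows that:

1. with one vector per link per round, $O(\min\{\sqrt\Lambda\,\ell,\ (dK)^{1/3}\ell^{2/3}\})$ rounds suffice for $\ell\le dK$, and $O(\ell/\log(e\ell/(dK)))$ rounds suffice for larger $\ell$;
2. the unmodified iterates of [1] yield accuracy $\epsilon$ after $(\frac12+o(1))\ell/\log\ell$ rounds;
3. with unrestricted messages the factor $d$ disappears, even for non-quadratic convex losses;
4. the first bound is optimal for span methods, and the second and third are optimal for all methods.

**Section 2** fixes the setting and **Section 3** describes the algorithm. **Section 4** states the theorems, **Section 5** reviews related work, and **Section 6** concludes. All proofs are in **Appendix A**.

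## 2 Problem Formulation

### 2.1 Task Setting

We consider the model update of [1] at one timestamp and omit the time index. There are $N$ agents. Agent $i$ has a model $\theta_i\in\mathbb R^d$ and a memory $(A_i,b_i)$ with $A_i\succeq0$, which defines the loss $\mathcal L_i(\theta)=\frac12\theta^\top A_i\theta-b_i^\top\theta$. The collaboration graph $W$ is symmetric and nonnegative, has zero diagonal, and satisfies $\sum_{i,j}W_{ij}=m$. For $\lambda_1,\lambda_2>0$, the target is
$$\Theta^*=\arg\min_{\Theta\in\mathbb R^{Nd}}\ \sum_i\big(\mathcal L_i(\theta_i)+\lambda_1\|\theta_i\|^2\big)+\lambda_2\sum_{i,j}W_{ij}\|\theta_i-\theta_j\|^2. \tag{1}$$
The Euclidean norm of the stacked vector $\Theta$ is the Frobenius norm used in [1].

**Problem class.** Put $w_{ij}=2\lambda_2W_{ij}/\lambda_1$ and $D_i=\sum_jw_{ij}$. Let $L$ be the Laplacian of the weights $w_{ij}$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, where $\mu_\nu=0$ for $\nu>N$. Then
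$$K:=\operatorname{tr}L=\frac{2\lambda_2m}{\lambda_1},\qquad \mu_\nu\le\frac K\nu. \tag{2}$$
For $0<\Lambda\le K$, the class $\mathcal P(d,K,\Lambda)$ consists of all instances of dimension $d$ with trace $K$ and $\mu_1\le\Lambda$. It places no restriction on $N$, the diameter, the spectral gap or $\|A_i\|$. The choice $\Lambda=K$ is always valid and depends only on the hyperparameters.

**Methods.** Each agent initially knows its identifier, loss and incident weights, together with the hyperparameters and $\Lambda$. In one round it exchanges messages with its neighbors in $W$. After $k$ rounds it outputs $\hat\theta_i$.

An *unrestricted method* may send and compute anything. Span methods are defined in the style of [3], [10]. Let $V_i^0$ be the smallest $A_i$-invariant subspace containing $b_i$. Let $V_i^{j+1}$ be the smallest $A_i$-invariant subspace containing $V_i^j$ and $V_{i'}^j$ for every neighbor $i'$. A *span method* satisfies $\hat\theta_i\in V_i^k$. Jacobi iteration and its accelerated variants are span methods. Our lower bound for this class also allows the coefficients to depend on the whole instance, so it covers CG with free inner products.

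**Evaluation metric.** Let $\theta_i^0$ minimize $\mathcal L_i(\theta)+\lambda_1\|\theta\|^2$. This is the local initialization of [1]. With $\mathbf L=L\otimes I_d$, define the initial disagreement
$$S=\Theta^{0\top}\mathbf L\Theta^0=\frac{\lambda_2}{\lambda_1}\sum_{i,j}W_{ij}\|\theta_i^0-\theta_j^0\|^2.$$
A method is *$\epsilon$-accurate* if $\|\hat\Theta-\Theta^*\|^2\le\epsilon S$ on every instance of the class, in expectation if it is randomized. Replacing $\epsilon$ by $\epsilon/S$ gives the absolute error used in [1]. We write $R_{\rm span}(\epsilon)$ and $R_{\rm all}(\epsilon)$ for the fewest rounds needed by an $\epsilon$-accurate span method and unrestricted method, respectively.

### 2.2 Relations to Previous Guarantees

Define
$$\Phi(B,\ell)=\begin{cases}B^{1/3}\ell^{2/3},&\ell\le B,\\ \ell/\log(e\ell/B),&\ell>B.\end{cases}$$

**Table 1.** Orders of the number of rounds, for $\Lambda\ge1$.

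| Method | Rounds | Communication |
|---|---|---|
| Jacobi [1] | $\Lambda\ell$ | one vector per link |
| Acceleration [2], [3] | $\sqrt\Lambda\,\ell$ | one vector per link |
| Exact extrapolation [7]–[9], applied to (1) | $dN$ | one vector per link |
| CG, by the outlier bound of [4] | $\min\{\sqrt\Lambda\,\ell,\Phi(dK,\ell)\}$ plus at least the diameter | network-wide sums |
| **Theorem 1** | $\min\{\sqrt\Lambda\,\ell,\Phi(dK,\ell)\}$ | one vector per link |
| **Theorem 3** | $\min\{\sqrt\Lambda\,\ell,\Phi(K,\ell)\}$ | unrestricted messages |

The new bounds are never of larger order than the accelerated bound. Theorem 1 improves on it when $\Lambda^{3/2}\ell\gg dK$, and Theorem 3 does so when $\Lambda^{3/2}\ell\gg K$.

The gain persists if the budget grows with the network. Suppose that $m\propto N$, that $d,\lambda_1,\lambda_2$ are fixed, and that $\ell\le N$. The worst-case bounds over all graphs are then $N\ell$ for Jacobi, $\sqrt N\,\ell$ for acceleration, and $N^{1/3}\ell^{2/3}$ for Theorem 1.

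## 3 Optimization by Local Extrapolation

### 3.1 Optimization Problem

Let $M_i=I+A_i/(2\lambda_1)$, $c_i=b_i/(2\lambda_1)$ and $M=\operatorname{diag}(M_1,\dots,M_N)\succeq I$. Problem (1) and the initialization become
$$(M+\mathbf L)\Theta^*=c,\qquad M\Theta^0=c. \tag{3}$$
Our solver has two parts: i) **message passing**, which runs a linear iteration for $k$ rounds; and ii) **local extrapolation**, which uses no communication.

### 3.2 Message Passing

Given local matrices $P_i\succ0$, the agents iterate
$$\theta_i^{j+1}=\theta_i^j+P_i^{-1}\Big(c_i-M_i\theta_i^j-\sum_{i'}w_{ii'}(\theta_i^j-\theta_{i'}^j)\Big). \tag{4}$$
The choice $P_i=M_i+D_iI$ is exactly the *Jacobi iteration* of [1]. We call the choice $P_i=M_i$ the *undamped iteration*. It is the update of [2, Section 3.2] with a long step, and it may diverge.

Put $P=\operatorname{diag}(P_1,\dots,P_N)$, $J=I-P^{-1}(M+\mathbf L)$ and $z=\Theta^0-\Theta^*$. In both cases $J$ is self-adjoint for the inner product $x^\top Py$, and
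$$\Theta^j=\Theta^*+J^jz.$$

### 3.3 Local Extrapolation

For a polynomial $f(x)=\sum_{j\le k}a_jx^j$, agent $i$ can compute
$$Y_i[f]:=\sum_ja_j\theta_i^j=f(1)\theta_i^*+(f(J)z)_i. \tag{5}$$
A good filter satisfies $f(1)=1$ and is small on the spectrum of $J$. The agent does not know this spectrum. By (2), however, it knows an interval $\mathcal I=[\alpha,\beta]$, with $\alpha<\beta<1$, that contains all but a few eigenvalues.

Let $T_j$ be the Chebyshev polynomials transplanted to $\mathcal I$, so that
$$T_j\Big(\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cos\phi\Big)=\cos j\phi,\qquad T_j(1)=\cosh j\tau,\qquad \tau=\operatorname{arcosh}\frac{2-\alpha-\beta}{\beta-\alpha}.$$
For $f=\sum_jf_jT_j$, write $|f|_2=(\sum_jf_j^2)^{1/2}$.

> **Algorithm 1: Model update with local extrapolation**
>
> **Input:** matrices $P_i$, an interval $\mathcal I$, a number $\Gamma\ge1$, and integers $h\ge0$, $t\ge1$ and $k\ge2n$, where $n=h+t-1$.
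>
> 1. Run (4) for $k$ rounds, starting from $\Theta^0$.
> 2. Each agent $i$ computes a minimizer $(q_i,\hat\theta_i)$ of
> $$\min_{q,\ u\in\mathbb R^d}\ \sum_{j=0}^{k-n}\big\|Y_i[T_jq]-T_j(1)u\big\|_{P_i}^2\quad\text{s.t.}\quad\deg q\le n,\quad q(1)=1,\quad|q|_2\le\Gamma\sqrt{2/t}. \tag{6}$$
>
> **Output:** $\hat\theta_1,\dots,\hat\theta_N$.

Note that: i) problem (6) is convex, with $n+1+d$ unknowns, one linear constraint and one ball constraint; ii) its solution $\hat\theta_i$ is a linear combination of $\theta_i^0,\dots,\theta_i^k$, so Algorithm 1 is a span method; and iii) the messages do not depend on the parameters of (6), so the stopping round can be chosen afterwards.

## 4 Theoretical Analysis

The upper and lower bounds are governed by one function,
$$\psi_d(k)=k\operatorname{arcosh}\Big(1+\max\Big\{\frac1\Lambda,\frac k{dK}\Big\}\Big).$$
For $\Lambda\ge1$, it grows first like $k/\sqrt\Lambda$, then like $k^{3/2}/\sqrt{dK}$, and finally like $k\log k$. Every $o(1)$ term below depends only on $d,K,\Lambda$ and is uniform over the class.

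**Convergence with one vector per link.** We first apply Algorithm 1 to the undamped iteration.

**Theorem 1.** *Let $\nu\ge1$ and $\Delta>0$ satisfy $\mu_\nu\le\Delta$. With $P_i=M_i$, $\mathcal I=[-\Delta,0]$, $h=d(\nu-1)$ and $\Gamma=1$, Algorithm 1 satisfies*
$$\|\hat\Theta-\Theta^*\|^2\le\frac{(k+2)\,S}{t\cosh^2\big((k-2n)\operatorname{arcosh}(1+2/\Delta)\big)}. \tag{7}$$
*In particular, for any $k\ge1$, take $\nu=\lfloor k/(8d)\rfloor+1$, $t=\lfloor k/8\rfloor+1$ and $\Delta=\min\{\Lambda,K/\nu\}$. Then every instance of $\mathcal P(d,K,\Lambda)$ satisfies*
$$\|\hat\Theta-\Theta^*\|^2\le36\,e^{-\psi_d(k)/2}\,S.$$

By (7), each large Laplacian eigenvalue costs $2d$ rounds, and the remaining rounds contract at the Chebyshev rate of the rest of the spectrum. The proof is in **Appendix A.1**.

**Convergence with the messages of DeLAMA.** At high accuracy, the original iteration can be kept.

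**Theorem 2.** *Take $P_i=M_i+D_iI$, $\nu=\lceil k/\log k\rceil$, $\mathcal I=[-K/\nu,K/\nu]$, $h=2d(\nu-1)$, $t=1$ and $\Gamma=(2+2K)^h$. As $k\to\infty$, Algorithm 1 satisfies, on $\mathcal P(d,K,\Lambda)$,*
$$\|\hat\Theta-\Theta^*\|^2\le k^{-(2-o(1))k}\,S.$$

The linearly convergent iterates of [1, Theorem 3] therefore contain a superlinearly convergent estimate, which each agent can extract alone. The proof is in **Appendix A.2**.

**Convergence with unrestricted messages.** If agents may forward their losses and weights, neither the dimension nor the quadratic form of the losses matters.

**Theorem 3.** *Let the $\mathcal L_i:\mathbb R^d\to\mathbb R$ in (1) be arbitrary convex functions, and let $\mu_1\le\Lambda$. For every $k\ge1$, a deterministic $k$-round unrestricted method achieves*
$$\|\hat\Theta-\Theta^*\|^2\le2\,e^{-\psi_1(k)/8}\,S.$$

For convex losses, this covers the model update of [1] even before its Taylor approximation. The proof is in **Appendix A.3**.

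**Optimality.** The three theorems have matching lower bounds.

**Theorem 4.** *Let $k\ge1$. In each case below, the instance belongs to $\mathcal P(d,K,\Lambda)$ and has $S>0$.*

*(i) Every $k$-round span method has squared error at least $\frac1{64}\psi_d(k)^4e^{-23\psi_d(k)}S$ on some instance.*

*(ii) Every $k$-round unrestricted method, possibly randomized, has expected squared error at least $\frac1{64}\psi_1(k)^4e^{-23\psi_1(k)}S$ on some instance, and at least $k^{-(2+o(1))k}S$ on some instance.*

*The instances can be chosen so that the communication graph is a path and $W$ solves the graph-learning problem of [1] for the models $\Theta^0$.*

The last sentence shows that the hard instances can arise from DeLAMA's own graph-learning problem. The proof is in **Appendix A.4**.

**Round complexity.** Inverting these bounds gives our main result.

**Corollary 5.** *Let $1\le\Lambda\le K$, and let $\ell=\log(1/\epsilon)$ exceed an absolute constant. Up to absolute constant factors,*
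$$R_{\rm span}(\epsilon)\asymp\min\{\sqrt\Lambda\,\ell,\ \Phi(dK,\ell)\},\qquad R_{\rm all}(\epsilon)\asymp\min\{\sqrt\Lambda\,\ell,\ \Phi(K,\ell)\}.$$
*For fixed $d,K,\Lambda$ and $\epsilon\to0$, both quantities equal $(\frac12+o(1))\,\ell/\log\ell$.*

The proof is in **Appendix A.5**. As in [1, Theorem 3], these results count the rounds of the model update in exact arithmetic. They exclude graph inference. They also do not bound the number of transmitted bits, and the undamped iterates can grow exponentially.

## 5 Related Work

### 5.1 Graph-Regularized Multi-Task Learning

Joint learning of models and collaboration graphs is studied in [1], [11], [12]. For a fixed graph, Wang et al. [2] obtain the accelerated rate. Sadiev et al. [3] prove upper and lower bounds that match up to logarithmic factors. Their bounds have a second branch involving smoothness and the spectral gap, neither of which is controlled in our class. Our hard instance adapts the splitting of a chain quadratic between two agents, due to Arjevani and Shamir [10], and its placement at the ends of a path, due to Scaman et al. [13].

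Our results differ in two ways: i) they use the total edge weight; and ii) they hold in every finite dimension. They do not conflict with [3], since Corollary 5 recovers a lower bound of order $\sqrt\Lambda\,\ell$ for span methods when $dK\ge\Lambda^{3/2}\ell$.

### 5.2 Krylov Methods

Placing polynomial roots at outlying eigenvalues is classical [4], as is the superlinear convergence of CG for compact perturbations of the identity [5]. Liu et al. [6] prove cube-root gradient complexity for centralized quadratics of bounded trace. These methods use global computations, whose unavailability in gossip networks is discussed in [14].

The shape of the rate thus has centralized precedents. Our contributions are: i) attaining it with neighbor messages alone and no diameter term; and ii) proving it optimal in rounds.

### 5.3 Extrapolation and Adaptive Filtering

Local extrapolation recovers a consensus value after a number of steps proportional to the degree of a minimal polynomial [7]–[9]. Approximations from shorter histories are proposed in [15]. Regularized extrapolation of the full iterate vector is analyzed in [16]. Fitting a norm-constrained filter, and comparing it with an unknown good filter by commuting the two, comes from the adaptive denoising work of Nemirovski, Juditsky and coauthors; see [17] and its references.

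Lemma 1 below carries that idea to Chebyshev expansions of a linear iteration. It gives a bound that i) applies long before exact recovery; and ii) sums over agents with different filters without losing a factor depending on $N$.

### 5.4 Locality and Laplacian Solvers

Exponential decay of sensitivity yields local algorithms for network optimization [18], [19]. Distributed Laplacian solvers [20], [21] have round bounds that depend on the size or global structure of the network. Theorem 3 shows that under a weight budget the error of local computation decays superexponentially in the radius, and Theorem 4 shows that its exponent has the right order.

## 6 Conclusion

We determined the round complexity of the DeLAMA model update under its weight budget. One local least-squares fit turns linear convergence into superlinear convergence with the optimal leading constant. Applied to the undamped iteration, it is order-optimal among span methods in every regime. Whether these rates can be reached with short, finite-precision messages remains open.

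## Appendix A: Proofs and Analysis

Since $\operatorname{arcosh}(1+x)=2\operatorname{arsinh}\sqrt{x/2}$ and $\operatorname{arsinh}$ is concave on $[0,\infty)$,
$$\operatorname{arcosh}(1+\gamma x)\le\sqrt\gamma\,\operatorname{arcosh}(1+x)\qquad(\gamma\ge1,\ x\ge0). \tag{8}$$

### A.1 Analysis of Theorem 1

We begin with a bound for Algorithm 1 that covers both iterations.

**Lemma 1.** *Suppose that a real polynomial $\chi$ of degree at most $h$ satisfies $\chi(1)=1$ and $|\chi|\le\Gamma$ on $\mathcal I$, and vanishes at every eigenvalue of $J$ outside $\mathcal I$. Then (6) has a minimizer, and every choice of minimizers satisfies*
$$\|\hat\Theta-\Theta^*\|_P^2\le\frac{4\Gamma^4(k+2)}{t\cosh^2((k-2n)\tau)}\,\|z\|_P^2.$$

*Proof.* Regard a polynomial on $\mathcal I$ as a function of the angle $\phi$. Orthogonality of cosines gives
$$\frac12|f|_2^2\le\frac1\pi\int_0^\pi f^2\,d\phi\le|f|_2^2.$$
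Consequently $|fg|_2\le\sqrt2\,\big(\max_{\mathcal I}|f|\big)\,|g|_2$.

Let $E=\frac1t\sum_{j<t}T_j$. Then $|E|\le1$ on $\mathcal I$, $E(1)\ge1$ and $|E|_2=t^{-1/2}$. Define
$$q^*=\frac{\chi E}{E(1)},\qquad p=T_{k-2n}\,q^*,\qquad\rho=\Gamma\sqrt{2/t}.$$
These polynomials satisfy
$$\deg q^*\le n,\qquad q^*(1)=1,\qquad|q^*|_2\le\rho,$$
$$\deg p\le k-n,\qquad p(1)=\cosh((k-2n)\tau),\qquad|p|_2\le\rho.$$
Thus $q^*$ is feasible in (6). The feasible set for $q$ is compact and the objective is coercive in $u$, so a minimizer exists.

For every $j$, both $T_jq^*$ and $T_jp$ are bounded by $\Gamma$ on the whole spectrum of $J$. By self-adjointness,
$$\|(T_jq^*)(J)z\|_P\le\Gamma\|z\|_P,\qquad\|(T_jp)(J)z\|_P\le\Gamma\|z\|_P. \tag{9}$$

Fix an agent $i$ and put
$$G_i^2=\sum_{j=0}^{k-n}\big\|\big((T_jq^*)(J)z\big)_i\big\|_{P_i}^2,\qquad H_i^2=\sum_{j=0}^{n}\big\|\big((T_jp)(J)z\big)_i\big\|_{P_i}^2.$$
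By (5) and $q_i(1)=1$, the residuals of this agent in (6) are
$$r_{ij}=T_j(1)(\theta_i^*-\hat\theta_i)+\big((T_jq_i)(J)z\big)_i,\qquad0\le j\le k-n.$$
Comparison with the feasible pair $(q^*,\theta_i^*)$ gives $\sum_j\|r_{ij}\|_{P_i}^2\le G_i^2$.

Write $p=\sum_jp_jT_j$ and $q_i=\sum_jq_{ij}T_j$. Expanding the product $pq_i$ in the two possible ways yields
$$\sum_{j=0}^{k-n}p_jr_{ij}=p(1)(\theta_i^*-\hat\theta_i)+\sum_{j=0}^nq_{ij}\big((T_jp)(J)z\big)_i.$$
Both coefficient vectors have norm at most $\rho$. The Cauchy–Schwarz inequality therefore gives
$$p(1)\,\|\theta_i^*-\hat\theta_i\|_{P_i}\le\rho\,(G_i+H_i).$$
The right side does not involve the agent's own filter $q_i$. Since $P$ is block diagonal, (9) implies
$$\sum_i(G_i^2+H_i^2)\le(k+2)\Gamma^2\|z\|_P^2.$$
Squaring and summing over $i$, we obtain $p(1)^2\|\hat\Theta-\Theta^*\|_P^2\le2\rho^2(k+2)\Gamma^2\|z\|_P^2$, which is the claim. ∎

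*Proof of Theorem 1.* By (3), $Mz=\mathbf L\Theta^*=\mathbf L(\Theta^0-z)$. Hence
$$\|z\|_M^2=z^\top\mathbf L\Theta^0-z^\top\mathbf Lz=\frac S4-\Big(z-\frac{\Theta^0}2\Big)^{\!\top}\mathbf L\Big(z-\frac{\Theta^0}2\Big)\le\frac S4. \tag{10}$$

For the undamped iteration, $J=-M^{-1}\mathbf L$ has nonpositive spectrum. Since $M\succeq I$, the min–max principle bounds each eigenvalue of $M^{-1}\mathbf L$ by the corresponding eigenvalue of $L\otimes I_d$. Thus at most $d(\nu-1)$ eigenvalues $\xi$ of $J$ lie below $-\Delta$. Define
$$\chi(x)=\prod_{\xi<-\Delta}\frac{x-\xi}{1-\xi}.$$
Every factor lies in $[0,1]$ for $x\in[-\Delta,0]$. Lemma 1 therefore applies with $\Gamma=1$ and $\cosh\tau=1+2/\Delta$. Together with (10) and $M\succeq I$, it gives (7).

For the stated parameters, $\mu_\nu\le\Delta$ by (2). Moreover,
$$n\le\frac k4,\qquad k+2\le9t,\qquad\frac2\Delta\ge\frac14\max\Big\{\frac1\Lambda,\frac k{dK}\Big\}.$$
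By (8), $(k-2n)\tau\ge\psi_d(k)/4$. The second claim follows from $\cosh y\ge e^y/2$. ∎

### A.2 Analysis of Theorem 2

*Proof.* Take $k$ large enough that $\delta:=K/\nu<1$ and $k\ge2h$. Let $\mathbf D=\operatorname{diag}(D_iI_d)$ and $\mathbf w=\mathbf D-\mathbf L$. Then
$$J=P^{-1}\mathbf w,\qquad P\succeq I+\mathbf D,\qquad|x^\top\mathbf wx|\le x^\top\mathbf Dx.$$
Since $D_i\le K$, every eigenvalue $\xi$ of $J$ satisfies $|\xi|\le K/(1+K)$.

At most $\nu-1$ agents have $D_i>\delta$. The vectors that vanish at these agents form a subspace of codimension at most $d(\nu-1)$, and on it $|x^\top\mathbf wx|\le\delta\,x^\top Px$. By the min–max principle, $J$ has at most $d(\nu-1)$ eigenvalues above $\delta$ and at most as many below $-\delta$.

Let $\chi(x)=\prod_{|\xi|>\delta}(x-\xi)/(1-\xi)$. Its degree is at most $h$, and each factor has modulus at most $2(1+K)$ on $\mathcal I$. So Lemma 1 applies. Since $P\preceq(1+K)M$, inequality (10) gives
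$$\|\hat\Theta-\Theta^*\|^2\le\frac{(1+K)(k+2)\,\Gamma^4}{\cosh^2\big((k-2h)\operatorname{arcosh}(\nu/K)\big)}\,S.$$
Here $h=o(k)$, $\log\Gamma=o(k)$ and $\operatorname{arcosh}(\nu/K)=(1-o(1))\log k$. The claim follows. ∎

### A.3 Analysis of Theorem 3

We use the following bound for the accelerated proximal gradient method [22, Theorem 10.42]. Let $f$ be $1$-strongly convex and $\kappa$-smooth, let $g$ be closed, proper and convex, and let $x^*$ minimize $F=f+g$. Starting from $y^0=x^0$, set
$$x^{j+1}=\operatorname{prox}_{g/\kappa}\big(y^j-\nabla f(y^j)/\kappa\big),\qquad y^{j+1}=x^{j+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,(x^{j+1}-x^j).$$
Then
$$F(x^s)-F(x^*)\le(1-\kappa^{-1/2})^s\Big(F(x^0)-F(x^*)+\frac12\|x^0-x^*\|^2\Big). \tag{11}$$

*Proof of Theorem 3.* Call an agent *heavy* if $D_i>4K/k$. There are fewer than $k/4$ heavy agents. Call an edge heavy if it has a heavy endpoint, and *light* otherwise. Split $\mathbf L=\mathbf L_{\rm heavy}+\mathbf L_{\rm light}$ accordingly. All weighted degrees in the light graph are at most $4K/k$, so
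$$\mathbf L_{\rm light}\preceq\Delta I,\qquad\Delta=\min\{\Lambda,8K/k\}.$$
The objective (1), divided by $2\lambda_1$, is $F=f+g$ with
$$f(\Theta)=\frac12\|\Theta\|^2+\frac12\Theta^\top\mathbf L_{\rm light}\Theta,\qquad g(\Theta)=\sum_i\frac{\mathcal L_i(\theta_i)}{2\lambda_1}+\frac12\Theta^\top\mathbf L_{\rm heavy}\Theta.$$
Take $\kappa=1+\Delta$, $x^0=\Theta^0$, $s=\lceil k/2\rceil$ and $\hat\Theta=x^s$.

**Accuracy.** The point $\Theta^0$ minimizes $F(\Theta)-\frac12\Theta^\top\mathbf L\Theta$, so $F(\Theta^0)-F(\Theta^*)\le S/2$. By strong convexity, the last factor in (11) is at most $S$. Put $\tau=\operatorname{arcosh}(1+2/\Delta)$. Then
$$(1-\kappa^{-1/2})^2\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=e^{-\tau},$$
and (8) gives $k\tau\ge\psi_1(k)/2$. Using strong convexity again,
$$\|\hat\Theta-\Theta^*\|^2\le2e^{-s\tau/2}S\le2e^{-\psi_1(k)/8}S.$$

**Number of rounds.** Let $Z_j(i)$ be the set of agents reachable from $i$ by a walk with at most $j$ light edges. We claim that $x_i^j$ and $y_i^j$ are determined by the inputs of the agents in $Z_j(i)$.

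This is clear for $j=0$. For $j\ge1$, the proximal map separates over the connected components of the heavy edges, and the component of $i$ is $Z_0(i)$. Step $j$ on this component requires its losses, the weights and types of the edges meeting it, and the values $y_{i'}^{j-1}$ for $i'\in Z_1(i)$. The edge types are determined by the degrees of agents in $Z_1(i)$. Also $Z_{j-1}(i')\subseteq Z_j(i)$ for every $i'\in Z_1(i)$. The claim follows by induction.

After deleting cycles, every agent of $Z_s(i)$ is joined to $i$ by a simple path with at most $s$ light edges. Each heavy agent meets at most two edges of this path, so the path has fewer than $k/2$ heavy edges. Its length is therefore at most $k$. The agents forward all inputs known to them for $k$ rounds, after which agent $i$ computes $x_i^s$ locally. ∎

### A.4 Analysis of Theorem 4

**The instance.** Let $d'=d$ for part (i) and $d'=1$ for part (ii). In the second case, all data in the other $d-1$ coordinates are zero. Put
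$$x=\max\Big\{\frac1\Lambda,\frac k{d'K}\Big\},\qquad N=1+\lceil4Kx\rceil,\qquad w=\frac K{2(N-1)},\qquad\sigma=\operatorname{arcosh}\Big(1+\frac1{2w}\Big).$$
The agents form a path on which every rescaled weight equals $w$, so $\operatorname{tr}L=K$. Since $Kx\ge1$, we have $4x\le1/(2w)\le5x$. Together with (8), this gives
$$\mu_1\le4w\le\Lambda/2,\qquad Nd'\ge4k+1,\qquad\psi_{d'}(k)\le k\sigma\le\sqrt5\,\psi_{d'}(k). \tag{12}$$

Give coordinate $a\le d'$ of agent $i$ the *position*
$$s(i,a)=\begin{cases}(a-1)N+i,&a\text{ odd},\\aN+1-i,&a\text{ even}.\end{cases}$$
Let $\mathbf e_a$ denote the coordinate vectors. Define $A_N/(2\lambda_1)$ as the sum of $w(\mathbf e_a-\mathbf e_{a+1})(\mathbf e_a-\mathbf e_{a+1})^\top$ over odd $a<d'$. Define $A_1/(2\lambda_1)$ by the same sum over even $a<d'$. All other $A_i$ are zero.

In the order of positions, $M+\mathbf L$ is the identity plus $w$ times the Laplacian of the unweighted path on $1,\dots,Nd'$. From now on, the subscript $s$ refers to positions. For an integer $1\le r\le k$, set $c_s=\max\{r+1-s,0\}$.

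**Lemma 2.** *This instance has $S>0$. If $U$ is a set of $r$ positions in $\{r+1,\dots,Q\}$, where $Q\le Nd'$, then*
$$\sum_{s\in U}(\Theta_s^*)^2>\frac{(r\sigma)^4}{64}\,e^{-2Q\sigma}\,S. \tag{13}$$

*Proof.* The function $\mathcal G(s)=\tanh(\sigma/2)\,e^{-\sigma|s|}$ on $\mathbb Z$ satisfies
$$(1+2w)\mathcal G(s)-w\mathcal G(s-1)-w\mathcal G(s+1)=\mathbf 1_{s=0}.$$
Extend $c$ to $\mathbb Z$ by reflection about $\frac12$ and $Nd'+\frac12$, and convolve it with $\mathcal G$. The result has the same two symmetries, so its restriction solves (3) and equals $\Theta^*$. All terms of the convolution are nonnegative, and $\tanh(\sigma/2)\ge\frac\sigma2e^{-\sigma/2}$. Hence, for $r<s\le Q$,
$$\Theta_s^*\ge\tanh(\sigma/2)\,e^{-(Q-1)\sigma}\,\frac{r(r+1)}2\ge\frac\sigma4\,r(r+1)\,e^{-Q\sigma}. \tag{14}$$

The matrix $M^{-1}$ is block diagonal. Each block is either $1$ or
$$\frac1{1+2w}\begin{pmatrix}1+w&w\\w&1+w\end{pmatrix},$$
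acting on two consecutive positions. Consecutive entries of $c$ differ by at most $1$, so $|\Theta_s^0-c_s|\le\frac12$. Thus consecutive entries of $\Theta^0$ differ by at most $2$, and $\Theta_s^0=0$ for $s>r+1$. Since $w=1/(4\sinh^2(\sigma/2))\le\sigma^{-2}$,
$$S\le4w(r+1)\le\frac{4(r+1)}{\sigma^2}. \tag{15}$$

If $S=0$, then $\Theta^*=\Theta^0$ by (10), which contradicts (14) at the last position. So $S>0$. By (14) and (15), the ratio of the left side of (13) to $S$ is at least $\sigma^4r^3(r+1)e^{-2Q\sigma}/64$. This proves (13). ∎

*Proof of Theorem 4.* **Part (i).** Take $r=k$, and let $X_i(s)=\operatorname{span}\{\mathbf e_a:s(i,a)\le s\}$. The positions of one coordinate at neighboring agents differ by one. Hence $X_{i'}(s)\subseteq X_i(s+1)$ for every neighbor $i'$ of $i$.

The matrix $A_i$ couples only disjoint pairs of consecutive positions. Therefore the smallest $A_i$-invariant subspace containing $X_i(s)$ lies in $X_i(s+1)$. By induction, $V_i^j\subseteq X_i(r+1+2j)$.

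After $k$ rounds, the output of a span method thus vanishes at positions $3k+2,\dots,4k+1$. Apply Lemma 2 to these positions, with $Q=4k+1\le5k$. The claim follows from (12) and $10\sqrt5<23$.

**Part (ii).** Now positions are agents. Compare the instances with data $c$ and $-c$. They have the same $S$ and opposite solutions, and their inputs differ only at agents $1,\dots,r$.

The agents in $U=\{k+r+1,\dots,k+2r\}$ are at distance more than $k$ from those agents. Their outputs therefore have the same distribution in both instances. For any real random variable $Z$ and number $y$,
$$\frac12\,\mathbb E(Z-y)^2+\frac12\,\mathbb E(Z+y)^2\ge y^2.$$
So one of the two instances has expected squared error at least $\sum_{s\in U}(\Theta_s^*)^2$. Apply Lemma 2 with $Q=k+2r$. The choice $r=k$ gives the first bound, by (12). The choice $r=1$ gives $\frac{\sigma^4}{64}e^{-2(k+2)\sigma}S$. This equals $k^{-(2+o(1))k}S$, because $\sigma=\log k+O(1)$.

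**Learned graphs.** Take the path as the communication graph. For $\lambda_3>0$, the graph-learning problem of [1] minimizes
$$\lambda_2\sum_{i,j}W_{ij}\|\theta_i^0-\theta_j^0\|^2+\lambda_3\|W\|_F^2$$
over nonnegative matrices supported on the path whose entries sum to $m$.

Replace $c$ by $\eta c$. The minimizer $W(\eta)$ is a Euclidean projection onto a simplex, so it is continuous in $\eta$. It is symmetric, it is even in $\eta$, and at $\eta=0$ it is the uniform weighting used above.

Inequality (13) is strict, and both of its sides are quadratic in $c$ and continuous in $W$. It therefore holds for the data $\pm\eta c$ and the graph $W(\eta)$ when $\eta>0$ is small. The same is true of the conditions $\mu_1<\Lambda$ and $S>0$. Apart from (13), the arguments for (i) and (ii) use only sparsity patterns, which have not changed. ∎

### A.5 Analysis of Corollary 5

*Proof.* Let $d'=d$ for span methods and $d'=1$ for unrestricted methods, and let $R$ be the corresponding round complexity. Regard $\psi=\psi_{d'}$ as an increasing function of a positive real variable, with inverse $k_*$. By (8),
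$$\gamma\,\psi(k)\le\psi(\gamma k)\le\gamma^{3/2}\psi(k)\qquad(\gamma\ge1).$$
Also $\psi(1)\le\operatorname{arcosh}2<2$, because $1\le\Lambda\le K$. Assume $\ell\ge120$.

Theorems 1 and 3 give $R\le\lceil k_*(9\ell)\rceil\le10\,k_*(\ell)$.

For the lower bound, take $k=\lfloor k_*(\ell/24)\rfloor\ge1$. Then $1<2^{-3/2}\ell/24\le\psi(k)\le\ell/24$. By Theorem 4, every method of the class with at most $k$ rounds has, on some instance, squared error at least
$$\frac1{64}e^{-23\ell/24}S>e^{-\ell}S.$$
Hence $R>k_*(\ell/24)\ge k_*(\ell)/24$.

It remains to evaluate $k_*(\ell)$. Since $\psi$ is the maximum of two increasing functions, $k_*$ is the minimum of their inverses. The first inverse is $\ell/\operatorname{arcosh}(1+1/\Lambda)\asymp\sqrt\Lambda\,\ell$.

For the second, put $B=d'K$ and $u=k/B$. The equation becomes $u\operatorname{arcosh}(1+u)=\ell/B$. Its left side has order $u^{3/2}$ for $u\le1$ and order $u\log(eu)$ for $u\ge1$. Therefore $k\asymp\Phi(B,\ell)$, which proves both order estimates.

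Finally, Theorem 2 and Theorem 4(ii) show that, for either class of methods, the optimal worst-case ratio of squared error to $S$ after $k$ rounds is $\exp(-(2+o(1))\,k\log k)$. Inverting this gives $R=(\frac12+o(1))\,\ell/\log\ell$. ∎
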